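\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cvar}{\operatorname{CVaR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharper CVaR Prophet Inequalities:\\ The Exact Coefficient and New Constants under IFRA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen both prophet inequalities that Ji (2026) proved for the lower-tail Conditional Value-at-Risk (CVaR) at level $\alpha$. First, for every law of the prophet's reward, we find the exact worst-case ratio over all independent instances with that law. A single threshold achieves it, and no online policy guarantees more. Second, we consider rewards with increasing failure rate average (IFRA), where the known constant falls below $0.38$ at some levels and is about $0.503$ at $\alpha=1$. If only the maximum is IFRA, we determine the optimal constant at every level. If each reward is IFRA, we guarantee $2/3$ at every level, and we show that the optimal constant tends to $1/(2\ln2)\approx0.721$ as $\alpha\downarrow0$ and equals $e/(e+1)\approx0.731$ at $\alpha=1$. This requires more than one threshold: the best constant that a single threshold can guarantee at all levels is exactly $1/(3/2+\ln 2)\approx0.456$.
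\end{abstract}

\section{Introduction}

The classical prophet inequality says that an online decision maker can collect half of the expected maximum of independent nonnegative rewards \citep{ks,sc}. \citet{ji} asked what remains when both payoffs are measured by the mean of their worst $\alpha$-fraction of outcomes, and showed that no distribution-free constant exists for $\alpha<1$. That paper gives two substitutes: a coefficient $B_\alpha(M)$ that depends on the law of the maximum $M$, and a constant $\rho(\alpha)$ for continuous recentered IFRA rewards. We improve both.

For general rewards, $B_\alpha(M)$ is tight in the sense that it cannot be multiplied by a universal factor larger than one. This does not identify the right guarantee for a given law of $M$. Theorem~\ref{thm:exact} gives a coefficient $C_\alpha(M)\ge B_\alpha(M)$ that is optimal for every law separately.

For IFRA rewards, the answer depends on where the assumption is placed. The earlier argument uses only that $M$ is IFRA, and Theorem~\ref{thm:threshold} finds the best constant under that hypothesis for every $\alpha$. Much more is possible when the individual rewards are IFRA. Theorem~\ref{thm:general} gives a ratio of at least $2/3$ for all $\alpha$, with the optimal constant at both ends of the range. It needs neither continuity nor knowledge of the arrival order.

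The main technical step is a pair of inequalities for capped IFRA rewards. They bound the prophet's tail on the interval between the optimal stopping value and the cap. If no policy has large CVaR, then every cap has a small stopping value. The resulting intervals can be laid end to end to cover the range of values that matters for the prophet's CVaR.

\subsection{Related Work}

\noindent\textbf{CVaR stopping.}
The closest work is \citet[Theorems 2 and 3]{ji}. We take from it the model, the use of the variational parameter of \citet{ru} as a cap, and the use of IFRA through quantiles. \citet{jh} apply the variational formula to the computation of CVaR stopping rules.

\noindent\textbf{Thresholds and the law of the maximum.}
The telescoping estimate in Step~1 of Theorem~\ref{thm:exact} is not new. The same computation appears, for expectations, in \citet[Section 4.2]{zhang}; see also \citet{ezra} and \citet{univ} on thresholds and stochastic dominance. \citet{kn} study the worst case for a prescribed law of the maximum, with an expectation objective and arbitrary correlation. Hard instances made of rare rewards in increasing order appear in \citet{ai}, for the probability of choosing the maximum. We use an instance of this type to match the tail estimate against all policies.

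\noindent\textbf{Bounded rewards and shape restrictions.}
\citet{hill} proved $\E M\le 2V-V^2$ for $[0,1]$-valued rewards with optimal stopping value $V$. Lemma~\ref{lem:window} strengthens this under IFRA. Comparison of IFRA laws with exponentials is a standard tool of reliability theory \citep{bem,bp}. \citet{lm} use hazard-rate conditions for i.i.d.\ cost minimization.

\subsection{Organization}
Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:exact} proves the exact instance-dependent guarantee. Section~\ref{sec:ifra} states and proves the two IFRA theorems, with the supporting lemmas at the end.

\section{CVaR Convention and Notation}\label{sec:notation}

Fix $\alpha\in(0,1]$ and put $\beta=1-\alpha$. For $Z\ge0$ with quantile function $Q_Z(u)=\inf\{z:\PP(Z\le z)\ge u\}$, write
\begin{equation}\label{eq:var}
L_\alpha(Z)=\alpha\cvar_\alpha(Z)=\int_0^\alpha Q_Z(u)\,du=\sup_{t\ge0}\{\E[Z\wedge t]-\beta t\}.
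\end{equation}
The last equality is due to \citet{ru}. For $\alpha<1$ the supremum is attained at $t=Q_Z(\alpha)$. We also use $\ell(u)=-\ln(1-u)$ and $\Psi(a)=\int_0^a\ell(u)\,du=a+(1-a)\ln(1-a)$, with $0\ln0=0$.

\section{CVaR Prophet Inequality}\label{sec:exact}

\noindent\textbf{Setup.}
Independent nonnegative rewards $X_1,\dots,X_n$, with known distribution functions $F_i$, arrive in an order fixed in advance. A policy sees each item and its value, and accepts or rejects it irrevocably. Its payoff $S$ is the one accepted value, or zero if it accepts nothing. The maximum $M$ has distribution function $F$ and quantile function $Q$, and we assume $0<L_\alpha(M)<\infty$. The \emph{ratio} of a policy is $\cvar_\alpha(S)/\cvar_\alpha(M)$. Our policies do not know the order. Our upper bounds for online policies allow randomization and knowledge of the order.

\noindent\textbf{Threshold convention.}
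For $r\in(0,1)$, let $S_r$ be the payoff from accepting the first value above $Q(r)$, with ties broken by independent coins so that nothing is accepted with probability exactly $r$. This is possible because $\PP(M<Q(r))\le r\le\PP(M\le Q(r))$.

\noindent\textbf{The coefficient.}
\citet[Theorem 2 and the remark after it]{ji} shows that on every instance, threshold policies guarantee, up to an arbitrarily small loss, the ratio
\[
B_\alpha(M)=\sup_{\substack{0\le\tau\le t\\ \PP(M<\tau)\le r\le\PP(M\le\tau)}}
\frac{(1-r)\tau+r\,\E(M\wedge t-\tau)_+-\beta t}{L_\alpha(M)}.
\]
For $0<r<\alpha$, let $\sigma(r)=r/(r+\beta)\in(r,\alpha]$. We define
\begin{equation}\label{eq:W}
W_Q(r)=\int_r^\alpha Q\Big(\frac{r}{r+1-u}\Big)du=r\int_r^{\sigma(r)}\frac{Q(p)}{p^2}\,dp,
\qquad
C_\alpha(M)=\sup_{0<r<\alpha}\frac{W_Q(r)}{L_\alpha(M)}.
\end{equation}

\subsection{The Exact Instance-Dependent Guarantee}

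\begin{theorem}[Exact guarantee for every law of the maximum]\label{thm:exact}
Fix $\alpha\in(0,1]$, a law for $M$ with $0<L_\alpha(M)<\infty$, and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] Every instance whose maximum has this law admits a threshold policy with ratio at least $C_\alpha(M)-\varepsilon$ in every order.
\item[(ii)] On some instance whose maximum has exactly this law, every online policy has ratio at most $C_\alpha(M)+\varepsilon$.
\end{enumerate}
In particular, $C_\alpha(M)\ge B_\alpha(M)$.
\end{theorem}

\begin{remark}[Size of the gain]
Let $M$ be exponential and $\alpha=3/4$. Since $r(1-r)\le\beta$, the cap $t=\tau$ is optimal in $B_\alpha(M)$, and $B_\alpha(M)=\max_r(\alpha-r)\ell(r)/\Psi(\alpha)\approx0.446$. By \eqref{eq:Wl} below, $C_\alpha(M)=1-2\Psi(\alpha/2)/\Psi(\alpha)\approx0.597$.
\end{remark}

\begin{proof}
\emph{Step 1: The guarantee.}
Number the items in arrival order. Let $r_i$ be the probability that item $i$ fails the threshold test, so that $\prod_i r_i=r$. For $x\ge Q(r)$ we have $r_i\le F_i(x)$, and hence
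\[
\PP(S_r>x)=\sum_i(1-F_i(x))\prod_{j<i}r_j
\ge r\sum_i\frac{1-F_i(x)}{\prod_{j\ge i}F_j(x)}
=r\Big(\frac1{F(x)}-1\Big).
\]
For $0\le x<Q(r)$ we have $\PP(S_r>x)=1-r$. These bounds are the tail probabilities of the variable that equals $0$ if $U\le r$ and $Q(r/(r+1-U))$ otherwise, where $U$ is uniform on $(0,1)$. Thus $L_\alpha(S_r)\ge W_Q(r)$, which proves (i).

\emph{Step 2: An instance with the prescribed maximum.}
Scale so that $L_\alpha(M)=1$. Choose $\delta\in(0,\alpha)$ with $\int_{\alpha-\delta}^\alpha Q\le\varepsilon$, and then $\theta\in(0,\delta/2)$ with $\theta Q(\alpha-\delta/2)\le\varepsilon$. Let $p_0=0$ and $p_i=(1+\theta)^{i-n}$ for $1\le i\le n$, where $n$ is so large that $p_1\le\theta$.

Take independent labels $U_i$ that equal $0$ with probability $p_{i-1}/p_i$ and are otherwise uniform on $(p_{i-1},p_i)$. For $p\in[p_{k-1},p_k]$,
\[
\PP(\max_iU_i\le p)=\frac p{p_k}\prod_{i>k}\frac{p_{i-1}}{p_i}=p.
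\]
So the rewards $X_i=Q(U_i)$, with $Q(0)=0$, have a maximum with the prescribed law. They arrive in the order $1,\dots,n$.

\emph{Step 3: Bounding every policy.}
We may let the policy see the labels, and may assume that it never accepts a zero label. Let $N$ be the accepted label, or $0$ if there is none. Then $S=Q(N)$. Put $r=\PP(N=0)$. If $r\ge\alpha-\delta$, then $S\le M$ gives $L_\alpha(S)\le\int_{\alpha-\delta}^\alpha Q\le\varepsilon$. Assume otherwise, and put $r'=r+\theta<\alpha-\delta/2$.

Let $R_i$ be the probability of reaching item $i\ge2$. The event $U_i=\dots=U_n=0$ has probability $p_{i-1}$ and is independent of reaching $i$. Hence $R_ip_{i-1}\le r$. At $p\in(p_{i-1},p_i)$, the density of $N$ is therefore at most
\[
\frac{R_i}{p_i}\le\frac{(1+\theta)r}{p_i^2}\le\frac{r'}{p^2}.
\]
Since $r'\ge p_1$, we obtain $\PP(N>p)\le r'(1/p-1)$ for all $p\in[r',1]$. Consequently $Q_N(u)$ is zero for $u\le r$, at most $r'$ for $u\le r'$, and at most $r'/(r'+1-u)$ for $u>r'$. It follows that
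\[
L_\alpha(S)\le\theta Q(r')+W_Q(r')\le\varepsilon+C_\alpha(M).
\]
This proves (ii). Applying Ji's guarantee to these instances gives $B_\alpha(M)\le C_\alpha(M)$.
\end{proof}

\section{Constant Prophet Guarantees under IFRA}\label{sec:ifra}

\subsection{IFRA Distributions}

\begin{definition}[IFRA]
A nonnegative random variable $X$ is \emph{IFRA} if $\PP(X>x)^{1/x}$ is nonincreasing in $x>0$. Equivalently, $Q_X/\ell$ is nonincreasing on $(0,1)$.
\end{definition}

\begin{remark}[Scope]
Atoms are allowed. IFRA variables have finite mean, and the class is closed under scaling and under $X\mapsto X\wedge t$. A maximum of independent IFRA variables is IFRA \citep{bem}. The class contains the continuous recentered class of \citet{ji}, which requires $H(x)/(x-s)$ to be nondecreasing, where $H$ is the cumulative hazard and $s\ge0$ is the left endpoint of the support. Indeed, multiplying by $1-s/x$ shows that $H(x)/x$ is then nondecreasing.
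\end{remark}

\subsection{Constants for Threshold Policies and General Policies}

Let $J=\Psi(\alpha)-2\Psi(\alpha/2)$. Define
\begin{equation}\label{eq:Qstar}
Q^*(p)=\begin{cases}\ell(p),&\alpha/2\le p<1,\\ J+\beta\,Q^*(\sigma(p)),&0<p<\alpha/2,\end{cases}
\qquad\qquad
\kappa(\alpha)=\frac{J}{\int_0^\alpha Q^*(p)\,dp}.
\end{equation}
For $\alpha<1$ the iterates of $\sigma$ increase to $\alpha$, so the recursion terminates. For $\alpha=1$ we omit the term containing $\beta$, which gives $Q^*=\max\{\ln2,\ell\}$.

\begin{theorem}[Optimal constant for an IFRA maximum]\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item[(i)] For every $\alpha\in(0,1]$, the minimum of $C_\alpha(M)$ over IFRA laws is $\kappa(\alpha)$. Thus, over instances with an IFRA maximum, $\kappa(\alpha)$ is the optimal constant both for threshold policies and for all online policies.
\item[(ii)] We have $\kappa(1)=\ln2/(\ln2+1/2)$ and, for every $\alpha$,
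\[
\kappa(\alpha)\ge\frac1{1+\ln2+\Psi(\alpha/2)/J}\ge\frac1{3/2+\ln2}.
\]
\item[(iii)] For every $\varepsilon>0$ and all sufficiently small $\alpha$, there are two IFRA rewards on which every threshold policy has ratio at most $1/(3/2+\ln2)+\varepsilon$.
\end{enumerate}
\end{theorem}

By (iii), a better constant for all levels requires a richer policy. Let $\rho^*(\alpha)$ be the supremum of the ratios that online policies can guarantee on all instances in which every reward is IFRA.

\begin{theorem}[General policies for IFRA rewards]\label{thm:general}
For every $\alpha\in(0,1]$, we have $\rho^*(\alpha)\ge1/\Gamma(\alpha)\ge2/3$, where
\[
\Gamma(\alpha)=\min\Big\{\frac32,\ \ 2\ln2+\frac{2\alpha}{15},\ \ 1+\frac1{e\,(1-\sqrt{1-\alpha})}\Big\}.
\]
This bound is sharp at both ends:
\[
\lim_{\alpha\downarrow0}\rho^*(\alpha)=\frac1{2\ln2},
\qquad
\lim_{\alpha\uparrow1}\rho^*(\alpha)=\rho^*(1)=\frac e{e+1}.
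\]
Sharpness already holds for two continuous rewards with nondecreasing hazard rates.
\end{theorem}

The proof of the constant $\rho(\alpha)$ in \citet{ji} uses only that $M$ is atomless and IFRA, so $\kappa(\alpha)$ is the most that this information can give. Table~\ref{tab} compares the constants. We do not determine $\rho^*(\alpha)$ exactly for $0<\alpha<1$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
 & $\alpha\downarrow0$ & $\alpha=0.5$ & $\alpha=0.9$ & $\alpha=1$\\
\hline
One threshold, \citet{ji} & 0.456 & 0.427 & 0.376 & 0.503\\
One threshold, Theorem~\ref{thm:threshold}(ii) & 0.456 & 0.477 & 0.506 & 0.581\\
General policy, Theorem~\ref{thm:general} & 0.721 & 0.688 & 0.667 & 0.731\\
Upper bound on $\rho^*$ (Section~\ref{sec:general}, Step 6) & 0.721 & 0.783 & 0.753 & 0.731\\
\hline
\end{tabular}
\caption{Bounds on the ratio for IFRA rewards, rounded to three decimals.}\label{tab}
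\end{table}

\subsection{Proof of Theorem~\ref{thm:threshold}}

\paragraph{Step 1: $Q^*$ is an IFRA quantile function.}
This is clear for $\alpha=1$. For $\alpha<1$, we have $\ell(\sigma(p))=\ln(1+p/\beta)$ and $J=(2-\alpha)\ell(\alpha/2)+\beta\ln\beta$. Hence $J+\beta\ell(\sigma(\alpha/2))=\ell(\alpha/2)$, so the two cases of \eqref{eq:Qstar} agree at $\alpha/2$. For $p\le\alpha/2$,
\[
\frac{Q^*(p)}{\ell(p)}=\frac J{\ell(p)}+\beta\,\frac{Q^*(\sigma(p))}{\ell(\sigma(p))}\cdot\frac{\ln(1+p/\beta)}{\ell(p)}.
\]
The last factor is nonincreasing, because its numerator is concave, its denominator is convex, and both vanish at zero. Induction over the intervals between successive preimages of $\alpha/2$ under $\sigma$ now shows that $Q^*$ is continuous and nondecreasing, and that $Q^*/\ell$ is nonincreasing.

\paragraph{Step 2: The coefficient of $Q^*$.}
Write $\eta(x)=-x\ln x$. An antiderivative of $\ell(p)/p^2$ is $\ln p-(1-p)\ell(p)/p$, so
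\begin{equation}\label{eq:Wl}
W_\ell(r)=\eta(1-r)+\eta(r+\beta)-\eta(\beta)\le W_\ell(\alpha/2)=J,
\end{equation}
by concavity of $\eta$. For $r\ge\alpha/2$ we have $W_{Q^*}(r)=W_\ell(r)$. For $r<\alpha/2$, the identity $\sigma'(r)/\sigma(r)^2=\beta/r^2$ gives
\[
\frac d{dr}\frac{W_{Q^*}(r)}r=\frac{\beta Q^*(\sigma(r))-Q^*(r)}{r^2}=-\frac J{r^2}.
\]
Thus $W_{Q^*}=J$ on $(0,\alpha/2]$, and the law with quantile function $Q^*$ has coefficient $\kappa(\alpha)$.

\paragraph{Step 3: No IFRA law is worse.}
Let $Q$ be any IFRA quantile function, scaled so that $\sup_rW_Q(r)=J$. Put $D=Q-Q^*$. We must show that $\int_0^\alpha D\le0$. Let $s=\sigma(\alpha/2)$ and $G(r)=\int_r^sD(p)p^{-2}dp$. By Step 2,
\begin{equation}\label{eq:G}
G(r)-G(\sigma(r))=\frac{W_Q(r)-J}r\le0\qquad(0<r\le\alpha/2).
\end{equation}
In particular, $G(\alpha/2)\le0$.

On $[\alpha/2,1)$, the function $D/\ell=Q/\ell-1$ is nonincreasing, so $D$ can change sign only from positive to nonpositive. Together with $G(\alpha/2)\le0$, this gives $G\le0$ on $[\alpha/2,s]$ and $D\le0$ on $(s,1)$. Iterating \eqref{eq:G} gives $G\le0$ on all of $(0,s]$. By Fubini's theorem,
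\[
\int_0^\alpha D(p)\,dp\le\int_0^sD(p)\,dp=\int_0^s2rG(r)\,dr\le0.
\]
With Theorem~\ref{thm:exact}, this proves (i).

\paragraph{Step 4: Explicit bounds.}
For $p\le\alpha/2$, monotonicity gives $(\alpha-p)Q^*(p)\le W_{Q^*}(p)=J$. Therefore
\[
\int_0^\alpha Q^*\le J\ln2+\Psi(\alpha)-\Psi(\alpha/2)=J(1+\ln2)+\Psi(\alpha/2).
\]
The series $\Psi(a)=\sum_{k\ge2}a^k/(k(k-1))$ shows that $\Psi(\alpha)\ge4\Psi(\alpha/2)$, so $J\ge2\Psi(\alpha/2)$. At $\alpha=1$ we have $J=\ln2$ and $\int_0^1Q^*=\ln2+1/2$. This proves (ii).

\paragraph{Step 5: The limit of a single threshold.}
Let $\varphi(x)=(1-1/x)_+$ for $x\le2$ and $\varphi(x)=x/4$ for $x\ge2$. Then $\varphi(x)/x$ is nondecreasing and $x(1-\varphi(x))\le1$. Fix $\varepsilon<1/8$. The first reward is exponential, with rate $\lambda$ so large that $e^{-\lambda x}\varphi(x)\le\varepsilon$ on $[0,5]$. The second has $F_2=1-e^{-\alpha\varphi}$. Both are IFRA. Taking $t=4$ in \eqref{eq:var} gives
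\[
L_\alpha(M)\ge4\alpha-\alpha\int_0^4\varphi=\alpha(3/2+\ln2).
\]

For small $\alpha$, every threshold $\tau\le5$ accepts nothing with probability $F_1(\tau)F_2(\tau)\ge\alpha(\varphi(\tau)-2\varepsilon)$. This exceeds $\alpha$ at $\tau=5$, so all larger thresholds have zero CVaR. For small $\alpha$ and every $\tau\le5$, we also have $\PP(\tau<X_1\le\tau+\varepsilon)\ge\alpha$, and hence $Q_S(\alpha)\le\tau+\varepsilon$. Thus
\[
L_\alpha(S)\le\alpha\,(1-\varphi(\tau)+2\varepsilon)_+(\tau+\varepsilon)\le\alpha(1+12\varepsilon).
\]
Since $\varepsilon$ is arbitrary, (iii) follows. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:general}

\paragraph{Step 1: The policy.}
For a cap $t$ and a set $A$ of items, define
\[
v_t(\emptyset)=0,\qquad v_t(A)=\min_{i\in A}\E\max\{X_i\wedge t,\ v_t(A\setminus\{i\})\},\qquad V(t)=v_t(\{1,\dots,n\}).
\]
The policy accepts the current item $i$ if $X_i\wedge t\ge v_t(A')$, where $A'$ is the set of items still to come. Backward induction gives $\E[S\wedge t]\ge V(t)$ in every order, so $L_\alpha(S)\ge V(t)-\beta t$. By scaling, it suffices to prove that
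\begin{equation}\label{eq:hyp}
V(t)\le1+\beta t\quad\text{for all }t
\end{equation}
implies $L_\alpha(M)\le\Gamma(\alpha)$.

Following the minimizers in the recursion produces an order in which $V(t)$ is the optimal stopping value of the capped rewards. Since $M$ does not depend on the order, we may apply Lemmas~\ref{lem:window} and~\ref{lem:excess} of Section~\ref{sec:tech}, the latter to the rewards $X_i\wedge t$. Whenever $V(t)\le x$ and $0<x<t$, they give
\begin{equation}\label{eq:windows}
\int_x^t\PP(M>y)\,dy\le\min\Big\{\frac{(t-x)x}{2t-x},\ \frac xe\Big\},
\qquad \PP(M\ge t)\le\frac{x^2}{t^2}.
\end{equation}
The last bound follows by letting the lower limit in Lemma~\ref{lem:window} increase to $t$.

\paragraph{Step 2: Chaining the caps.}
Put $\Lambda(T)=\E[M\wedge T]-\beta T$, so that $L_\alpha(M)=\sup_T\Lambda(T)$. If $T\le1/\alpha$, then $\Lambda(T)\le1$. Otherwise let
\[
c_0=\alpha T-1,\qquad c_{k+1}=\beta c_k,\qquad t_k=(1+c_k)/\alpha,\qquad\gamma=1+\alpha.
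\]
Then $t_0=T$, $t_k-t_{k+1}=c_k$ and $t_k\to1/\alpha$. Moreover, $t_{k+1}=1+\beta t_k\ge V(t_k)$ by \eqref{eq:hyp}. The first bound in \eqref{eq:windows} yields $\Lambda(t_k)-\Lambda(t_{k+1})\le f(c_k)$, where
\[
f(c)=\frac{c(1+\beta c)}{1+\gamma c}-\beta c=\frac{\alpha c(1-\beta c)}{1+\gamma c}=\alpha c-\frac{2\alpha c^2}{1+\gamma c}.
\]
For $k=0$ we may also use the bound $x/e$. Summing over $k$ gives
\begin{equation}\label{eq:chain}
\Lambda(T)\le1+\min\Big\{f(c_0),\ \frac{1+c_1}{\alpha e}-c_1\Big\}+\sum_{k\ge1}f(c_k).
\end{equation}

\paragraph{Step 3: The range $\alpha\le0.82$.}
We bound $\sum_{k\ge0}f(c_k)$. Terms with $c_{k+1}\ge1$ are nonpositive. After discarding them and reindexing, we may assume $a:=c_1<1$. Then $1+\gamma c_0=1-a+2c_0\ge2c_0$, so $f(c_0)\le\alpha(1-a)/2$.

Let $g=2\gamma/(2-\alpha)$ and
\[
\Pi(c)=\frac2\gamma\int_0^c\frac{gu}{1+gu}\,du=\frac{2-\alpha}{\gamma^2}\big(gc-\ln(1+gc)\big).
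\]
The integrand is concave, and $gu=\gamma c$ at the midpoint of $[\beta c,c]$. Hence $\Pi(c)-\Pi(\beta c)\le2\alpha c^2/(1+\gamma c)$. Since $\alpha\sum_{k\ge1}c_k=a$, telescoping gives $\sum_{k\ge1}f(c_k)\le a-\Pi(a)$. With $z=\gamma(2-\alpha)/4=1/2+\alpha\beta/4$, we obtain
\[
\sum_{k\ge0}f(c_k)\le\frac\alpha2+\frac{2-\alpha}{\gamma^2}\big(\ln(1+ga)-(1-z)ga\big)\le\frac\alpha2+\frac{2-\alpha}{\gamma^2}\big(\ell(z)-z\big),
\]
where the second inequality maximizes over $a$.

Put $j=\ln2-1/2$. The convex function $\ell(z)-z$ lies below its chord on $[1/2,9/16]$, so $\ell(z)-z\le j+0.285\,\alpha\beta$. Expanding in powers of $\alpha$,
\[
\Big(2j-\frac{11\alpha}{30}\Big)\gamma^2-(2-\alpha)(j+0.285\,\alpha\beta)\ge\alpha\,(0.029+0.507\alpha-0.652\alpha^2).
\]
The quadratic factor is concave and is positive at $0$ and at $0.82$. Therefore
\[
\Lambda(T)\le1+\frac\alpha2+2j-\frac{11\alpha}{30}=2\ln2+\frac{2\alpha}{15}<\frac32.
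\]

\paragraph{Step 4: The range $\alpha\ge0.82$.}
Let $a=c_1$, now without reindexing. For $k\ge1$ we have $\gamma c_k\le2a$, and $\alpha\sum_{k\ge1}c_k^2=a^2/(1+\beta)$. Thus
\[
\sum_{k\ge1}f(c_k)\le a-\frac{2a^2}{(1+\beta)(1+2a)}\le a-\frac53\cdot\frac{10a-1}{36}.
\]
Here we used $2/(1+\beta)\ge5/3$ and $36a^2-(10a-1)(1+2a)=(4a-1)^2$. Since $1/(\alpha e)<0.4487<25/54$, the second option in \eqref{eq:chain} gives
\[
\Lambda(T)\le1+0.4487(1+a)-\frac{25a}{54}+\frac5{108}<1.495<\min\Big\{\frac32,\ 2\ln2+\frac{2\alpha}{15}\Big\}.
\]

\paragraph{Step 5: The third term of $\Gamma$.}
For $T>1/\alpha$, put $x=1+\beta T<T$. By \eqref{eq:windows}, $\Lambda(T)\le x+x/e-\beta T=1+x/e$. If $\alpha=1$, then $x=1$ and we are done. If $\alpha<1$, we only need to consider $T=Q(\alpha)$. In that case $\beta\le\PP(M\ge T)\le x^2/T^2$, so $x=1+\beta T\le1+\sqrt\beta\,x$. Hence $x\le1/(1-\sqrt\beta)$. This completes the proof that $\rho^*\ge1/\Gamma$.

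\paragraph{Step 6: Sharpness.}
First let $X_1$ be the constant $v=\Psi(\alpha)/\alpha$, followed by a standard exponential $X_2$. Every policy has $\E[S\wedge t]\le\max\{v\wedge t,\E[X_2\wedge t]\}$, so $L_\alpha(S)\le\Psi(\alpha)$. On the other hand, $L_\alpha(M)=\int_0^\alpha\max\{v,\ell\}=\Psi(\alpha)+v-1+e^{-v}$. Therefore
\[
\rho^*(\alpha)\le\frac{\Psi(\alpha)}{\Psi(\alpha)+v-1+e^{-v}}.
\]
The right side is continuous in $\alpha$ and equals $e/(e+1)$ at $\alpha=1$. Making $X_1$ uniform on $[v,v+\varepsilon]$ changes the prophet's CVaR and the optimal online CVaR by at most $\varepsilon$.

For $\alpha\downarrow0$, let $X_1$ have $F_1(x)=(2x-1)/x^2$ on $[1/2,1]$. Its cumulative hazard $2\ln(x/(1-x))$ is convex there. Let $X_2$ be exponential with rate $\alpha$. Taking $t=1$ in \eqref{eq:var} gives
\[
L_\alpha(M)\ge\alpha-\alpha\int_{1/2}^1xF_1(x)\,dx=\alpha\ln2.
\]
For small $\alpha$ we have $Q_S(\alpha)\le Q(\alpha)\le2$, so only caps $t\le2$ matter for $L_\alpha(S)$. Let $d=\int_0^tF_2=\alpha t^2/2+O(\alpha^2)$. Every policy has $\E[S\wedge t]\le\E\max\{X_1\wedge t,t-d\}=t-\int_{t-d}^tF_1$. Uniformly in $t\le2$, it follows that
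\[
\E[S\wedge t]-\beta t\le\alpha\big(t-t^2F_1(t)/2\big)+o(\alpha)\le\alpha/2+o(\alpha).
\]
Thus $\limsup_{\alpha\downarrow0}\rho^*(\alpha)\le1/(2\ln2)$. \qed

\subsection{Technical Consequences of IFRA}\label{sec:tech}

Let $X_1,\dots,X_n$ be independent IFRA rewards arriving in this order. For a cap $t\le\infty$, the optimal stopping value is $V=v_1$, where
\[
v_{n+1}=0,\qquad v_i=\E\max\{X_i\wedge t,v_{i+1}\}=v_{i+1}+\int_{v_{i+1}}^t\PP(X_i>y)\,dy.
\]
If $X$ is IFRA and $\lambda>0$, then $\PP(X>y)-e^{-\lambda y}$ changes sign at most once, and only from positive to negative. Hence, for $v\le x\le t$,
\begin{equation}\label{eq:cross}
\int_v^t\PP(X>y)\,dy=\int_v^te^{-\lambda y}dy
\quad\Longrightarrow\quad
\int_x^t\PP(X>y)\,dy\le\int_x^te^{-\lambda y}dy.
\end{equation}

\begin{lemma}[The tail between the value and the cap]\label{lem:window}
If $V\le x$ and $0<x<t<\infty$, then
\[
\frac1{t-x}\int_x^t\PP(M>y)\,dy\le\frac{V^2}{x(2t-x)}.
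\]
\end{lemma}

\begin{proof}
Scale so that $x=1$, and let $b_i$ be the average of $\PP(X_i>y)$ over $[1,t]$. The $F_i$ are nonnegative and nondecreasing. By Chebyshev's integral inequality, the average of $F=\prod_iF_i$ over $[1,t]$ is at least $\prod_i(1-b_i)$. We will prove
\begin{equation}\label{eq:step}
b_i\,(2t-1-v_{i+1}^2)\le v_i^2-v_{i+1}^2.
\end{equation}
This says that $1-b_i\ge(2t-1-v_i^2)/(2t-1-v_{i+1}^2)$. The product of these bounds telescopes to $1-V^2/(2t-1)$, which gives the lemma.

If $v_i=v_{i+1}$, then $b_i=0$ and \eqref{eq:step} holds. Otherwise write $v=v_{i+1}$. Since $0<v_i-v<t-v$, there is $\lambda>0$ with $\int_v^te^{-\lambda y}dy=v_i-v$. Put
\[
w=v+\int_v^1e^{-\lambda y}dy,\qquad I=\int_1^te^{-\lambda y}dy,\qquad K=1-v^2,
\]
so that $v_i=w+I$. By \eqref{eq:cross} and the trapezoid bound for a convex function,
\[
b_i\le\frac I{t-1}\le\frac{e^{-\lambda}+e^{-\lambda t}}2=e^{-\lambda}-\frac{\lambda I}2.
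\]
Let $\Delta=w^2-v^2-Ke^{-\lambda}$. Since $2t-1-v^2=2(t-1)+K$, the right side of \eqref{eq:step} minus the left side is at least
\begin{equation}\label{eq:quad}
\Delta+I^2-2I\,(1-w-K\lambda/4)\ \ge\ \Delta-(1-w-K\lambda/4)_+^2.
\end{equation}

To compare the last two terms, let $u=\lambda(1+v)/2$ and $m=\lambda(1-v)$. We have $w-v=(1-v)e^{-u}\sinh(m/2)/(m/2)$, and therefore
\[
w-v\ge(1-v)e^{-u},\qquad(w-v)^2\ge(1-v)^2e^{-2u}(1+m^2/12).
\]
The first inequality, together with $1-e^{-u}\le u(1+e^{-u})/2$, gives $1-w\le K\lambda(1+e^{-u})/4$. So the term subtracted in \eqref{eq:quad} is at most $e^{-2u}m^2(1+v)^2/16$.

The two inequalities also give
\[
e^{2u}\Delta\ge(1-v)\big[2ve^u+1-v-(1+v)e^{\lambda v}\big]+\frac{(1-v)^2m^2}{12}.
\]
The bracket equals
\[
v(1+v)\sum_{k\ge2}\frac{\lambda^k}{k!}\Big[\Big(\frac{1+v}2\Big)^{k-1}-v^{k-1}\Big]\ge\frac{v(1+v)(1-v)\lambda^2}4.
\]
Hence the right side of \eqref{eq:quad} is at least
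\[
e^{-2u}m^2\Big[\frac{v(1+v)}4+\frac{(1-v)^2}{12}-\frac{(1+v)^2}{16}\Big]=e^{-2u}m^2\,\frac{(1-v)^2+12v^2}{48}\ge0.\qedhere
\]
\end{proof}

\begin{lemma}[Exponential bound on the excess]\label{lem:excess}
Let $t=\infty$. For every $x\ge V$, we have $\E(M-x)_+\le Ve^{-x/V}\le x/e$, where the middle expression is read as zero if $V=0$.
\end{lemma}

\begin{proof}
The second inequality is immediate. We prove the first by induction on the number of items, starting from the empty instance. Let $v=v_2$, $M'=\max_{i\ge2}X_i$ and $\delta=\E(X_1-v)_+$, so that $V=v+\delta$. If $\delta=0$, the first item changes neither side. Otherwise choose $\mu>0$ with $\mu e^{-v/\mu}=\delta$. By \eqref{eq:cross}, $\E(X_1-y)_+\le\mu e^{-y/\mu}$ for all $y\ge v$. If $v=0$, then $M'=0$ and $\mu=V$, and we are done. So scale to $v=1$.

\emph{Reduction to $x=V$.}
We use the identity $(\max\{a,b\}-x)_+=(b-x)_++(a-\max\{b,x\})_+$. For $x\ge1$, it shows that $\E(M-x)_+$ does not decrease when $X_1$ is replaced by an independent exponential of mean $\mu$. By the induction hypothesis, the same is true when $M'$ is then replaced by an independent exponential of mean $1$. With $\nu=\mu/(1+\mu)$, this gives
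\[
\E(M-x)_+\le h(x):=e^{-x}+\mu e^{-x/\mu}-\nu e^{-x/\nu}.
\]
The function $e^{x/V}h(x)$ has nonpositive derivative exactly when
\[
(V-1)e^{x/\mu}+(V-\mu)e^x\ge V-\nu.
\]
This holds for $x\ge1$, since $(V-1)e^{x/\mu}\ge\mu$ and $V=1+\mu e^{-1/\mu}\ge\mu$. It therefore suffices to show $h(V)\le V/e$. Put $u=1/\mu$ and $s=e^{-u}$, so that $\delta=\mu s$. After rearrangement, $h(V)\le V/e$ reads
\begin{equation}\label{eq:scalar}
e^s\Big(1+\frac{1-e^{-\delta}}\delta\Big)+\frac{e^{-\delta}}{1+\mu}\ge e.
\end{equation}

\emph{The case $s\ge1/2$.}
The bound $-\ln y\le(1-y)/\sqrt y$ on $(0,1]$ gives $u\,\ell(s)\le\sqrt{s(1-s)}\le s$. Thus $\delta\ge\ell(s)$, and so $(1-e^{-\delta})/\delta\ge s/\delta=u$. Comparing derivatives in $u$ shows that $\ln(1+u)\ge1-e^{-u}=1-s$. The first term of \eqref{eq:scalar} is therefore at least $e^s(1+u)\ge e$.

\emph{The case $s\le1/2$.}
Now $u\ge\ln2$ and $\mu<1.45$. By $(1-e^{-\delta})/\delta\ge e^{-\delta/2}$ and $e^y\ge1+y$, the left side of \eqref{eq:scalar} is at least
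\[
2+\frac1{1+\mu}+s\Big(2-\frac\mu2-\frac\mu{1+\mu}\Big)\ge3-\frac1{1+u}+\frac23e^{-u}.
\]
The function $(1+u)(0.28+\frac23e^{-u})$ exceeds $1$ at $u=\ln2$, and its derivative is at least $0.28-2/(3e)>0$. So the last display is at least $2.72>e$.
\end{proof}

\end{document}
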